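# A SHORT PROOF THAT ELIMINATION ACCELERATES SIMPLIFIED MONOTONE NEWTON ITERATIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $F$ be continuously differentiable, with a Jacobian that is isotone and a nonsingular M-matrix on an order interval $\langle x^0,y^0\rangle$, where $Fx^0\le 0\le Fy^0$. Abdel Masih and Milaszewicz showed that, if an unknown is eliminated by the equation of the same index, the upper and lower simplified Newton iterates of the reduced system are componentwise at least as close to the root as those of $Fy=0$. A short, self-contained proof is given here. It treats both sequences at once and uses no order property of the reduced Jacobian.

## 1. INTRODUCTION.

Suppose that $Fx^0\le 0\le Fy^0$ with $x^0\le y^0$, and that between these points $F'$ is isotone and is a nonsingular M-matrix. The monotone Newton theorem (see [7]) then encloses the root of $Fy=0$ between the decreasing Newton sequence and an increasing companion computed with the same matrices. The enclosure persists for the simplified iterations, in which each Jacobian is kept for $p$ steps (see [10] and Theorem 2.3 in [1]).

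Elimination of an unknown by the equation with the same index is called accurate. Under the hypotheses above, it can only tighten the enclosure. This was shown for $p=1$ in [5], and for every $p$ in Theorem 3.3 of [1]; related results concern discretized Newton iterations [4] and nonlinear Jacobi preconditioning [3]. The proof in [1], the only one for general $p$ known to us, rests on four lemmas of [5], by which the reduced system inherits the hypotheses of the original one. The monotone theory is applied to each system, and the upper and lower iterates are then compared in two separate calculations.

The purpose of this note is to prove the same theorem without that inheritance. We regard a reduced step as a step for the original system, followed by a correction of the eliminated coordinate. Each of these operations moves a point towards the root and preserves the sign of its residual. The theorem then becomes one chain of three inequalities, valid for both sequences.

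The ingredients have precedents. The two ways of viewing a reduced step are familiar from variable elimination in optimization (see [9]). The argument for a Newton step belongs to the classical theory of monotone iterations (see [6] and [2]). The correction is a nonlinear Gauss-Seidel step, of the kind studied in [8]. Two of the three inequalities occur, in coordinates, in [1]. The contribution here is to combine these so that all order arguments concern $F$ alone. No result from the references is needed in the proofs.

## 2. THE SIMPLIFIED NEWTON-FOURIER STEP.

Let $D\subset\mathbb R^n$ be open, $n\ge2$, and let $F=(f_1,\dots,f_n):D\to\mathbb R^n$ be continuously differentiable. Vectors and matrices are ordered entrywise, and $\langle a,b\rangle:=\{z: a\le z\le b\}$. The following hypotheses are in force throughout.

(H1) $x^0\le y^0$, $\ Q:=\langle x^0,y^0\rangle\subset D$, and $Fx^0\le0\le Fy^0$.

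(H2) For $z\in Q$, $F'(z)$ is a nonsingular M-matrix: its off-diagonal entries are nonpositive and $F'(z)^{-1}\ge0$.

(H3) $F'$ is isotone on $Q$: $a\le b$ implies $F'(a)\le F'(b)$.

We denote by $y^*$ a root of $F$ in $Q$ (see Remark 2.2). For $w\in Q$ and $z\in D$, put

$$N_wz:=z-F'(w)^{-1}Fz .$$

For each $m\ge 0$ fix an integer $r=r(m)$ with $0\le r\le m$. The simplified Newton-Fourier iterates are

$$y^{m+1}:=N_{y^r}\,y^m,\qquad x^{m+1}:=N_{y^r}\,x^m,\qquad m=0,1,\dots\tag{2.1}$$

The scheme of [1], with steplength $p$, is the case $r(m)=p\lfloor m/p\rfloor$. The iterates called $x^{k,i}$, $y^{k,i}$ there are our $x^{kp+i}$, $y^{kp+i}$.

To treat both sequences together, **let $\preceq$ denote either $\le$ or $\ge$**, and let $\succeq$ be its reverse. Isotone maps and nonnegative matrices preserve $\preceq$ in both cases. We call $z$ *admissible* if

$$z\in Q,\qquad y^*\preceq z,\qquad 0\preceq Fz .$$

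Thus $y^0$ is admissible for $\le$, and $x^0$ is admissible for $\ge$. For admissible points, $a\preceq b$ says that $a$ lies between $y^*$ and $b$.

LEMMA 2.1. *Let $v\in Q$.*

*(i) $N_v$ is isotone on $\langle x^0,v\rangle$.*

*Suppose also that $y^*\le v$, and that $z\le v$ is admissible. Then:*

*(ii) $N_vz$ is admissible and $N_vz\preceq z$.*

*(iii) $N_vz\preceq N_wz$ whenever $v\le w\in Q$.*

PROOF: (i) Put $A:=F'(v)$ and $Ht:=At-Ft$. On $\langle x^0,v\rangle$ we have $H'=A-F'\ge0$. Hence $H$ is isotone there, and so is $N_v=A^{-1}H$.

(ii) Put $a:=N_vz$. By (i),

$$y^*=N_vy^*\preceq a=z-A^{-1}Fz\preceq z .$$

So $a\in\langle x^0,v\rangle$, and $Fa=Aa-Ha=Hz-Ha\succeq0$.

(iii) Since $z-a\succeq0$, we have $Fz=A(z-a)\preceq F'(w)(z-a)$. Multiplication by $F'(w)^{-1}$ gives $z-N_wz\preceq z-a$. ∎

REMARK 2.2. A root exists. Indeed, by (i), which does not involve $y^*$, and by (H1), $N_{y^0}$ is a continuous isotone map of $Q$ into itself. Its iterates from $y^0$ decrease to a fixed point, which is a root of $F$. The root is known to be unique in $Q$ (see [7]), but this will not be used.

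## 3. ELIMINATION AND THE COMPARISON OF ITERATES.

Write $\bar z:=(z_2,\dots,z_n)$. As in [1], the first equation is solved for the first unknown by a continuously differentiable function $g$, defined on an open set $V\supset\langle\bar x^0,\bar y^0\rangle$. Precisely, with $Gu:=(g(u),u)$, we assume:

(H4) $Gu\in D$ and $f_1(Gu)=0$ for $u\in V$, and every zero $z\in Q$ of $f_1$ satisfies $z_1=g(\bar z)$.

The reduced map is $\bar Fu:=\overline{F(Gu)}$. Its iterates start at $\eta^0:=\bar y^0$, $\xi^0:=\bar x^0$, and use the same $r=r(m)$ as (2.1):

$$\eta^{m+1}:=\eta^m-\bar F'(\eta^r)^{-1}\bar F\eta^m,\qquad \xi^{m+1}:=\xi^m-\bar F'(\eta^r)^{-1}\bar F\xi^m .\tag{3.1}$$

For $z\in Q$, let $Pz:=G\bar z$ be the point obtained by correcting the first coordinate of $z$.

LEMMA 3.1. *If $z$ is admissible, then $Pz$ is admissible and $Pz\preceq z$.*

PROOF: By (H2), each $f_j$ is nonincreasing on $Q$ in every variable other than the $j$-th. Hence

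$$f_1(y_1^*,\bar z)\preceq f_1(y^*)=0\preceq f_1(z).$$

So $f_1(\cdot,\bar z)$ has a zero between $y_1^*$ and $z_1$, and by (H4) this zero is $g(\bar z)$. Thus $y^*\preceq Pz\preceq z$, and $Pz\in Q$. Finally, $f_1(Pz)=0$, and for $j\ge2$ we have $f_j(Pz)\succeq f_j(z)\succeq0$, because only the first coordinate has moved. ∎

LEMMA 3.2. *If $s,u\in V$ and $Gs\in Q$, then $\bar F'(s)$ is nonsingular and*

$$u-\bar F'(s)^{-1}\bar Fu=\overline{N_{Gs}\,Gu}.$$

PROOF: Differentiating $F\circ G=(0,\bar F)$ at $s$ gives

$$G'(s)d=F'(Gs)^{-1}\bigl(0,\bar F'(s)d\bigr),\qquad d\in\mathbb R^{n-1}.$$

The last $n-1$ coordinates of the left side form the vector $d$. Hence $\bar F'(s)d=0$ forces $d=0$. For $d=\bar F'(s)^{-1}\bar Fu$ the right side is $F'(Gs)^{-1}F(Gu)$, which gives the formula. ∎

THEOREM 3.3. *Under (H1)–(H4), the iterations (2.1) and (3.1) are well defined, and*

$$x^m\le G\xi^m\le y^*\le G\eta^m\le y^m,\qquad m=0,1,\dots\tag{3.2}$$

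*Equivalently,*

$$\overline{x^m}\le\xi^m\le\bar y^*\le\eta^m\le\overline{y^m}\qquad\text{and}\qquad x_1^m\le g(\xi^m)\le y_1^*\le g(\eta^m)\le y_1^m .$$

PROOF: Let $(z^m,\tilde z^m)$ stand for $(y^m,G\eta^m)$ when $\preceq$ is $\le$, and for $(x^m,G\xi^m)$ when $\preceq$ is $\ge$. We prove by induction, for both orders together, that

(a) $z^m$ and $\tilde z^m$ are admissible, and $\tilde z^m\preceq z^m$;

(b) $z^m\preceq z^{m-1}$ and $\tilde z^m\preceq\tilde z^{m-1}$, if $m\ge1$.

Statement (a) contains (3.2). For $m=0$ it is Lemma 3.1, since $\tilde z^0=Pz^0$.

Assume (a) and (b) up to $m$, and put $w:=y^r$, $v:=G\eta^r$. By (a), $y^*\le v\le w\le y^0$. Also $z^m\le w$ and $\tilde z^m\le v$: the upper points decrease by (b), and the lower points lie below $y^*$. By (2.1) and Lemma 3.2, the next points are

$$z^{m+1}=N_wz^m,\qquad \tilde z^{m+1}=PN_v\tilde z^m .$$

Lemmas 2.1(ii) and 3.1 show that they are defined, are admissible and satisfy (b). Finally, Lemmas 3.1, 2.1(iii) and 2.1(i), in this order, give

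$$\tilde z^{m+1}=PN_v\tilde z^m\ \preceq\ N_v\tilde z^m\ \preceq\ N_w\tilde z^m\ \preceq\ N_wz^m=z^{m+1}.\qquad∎\tag{3.3}$$

REMARK 3.4. With $r(m)=p\lfloor m/p\rfloor$ and $m=kp+i$, this is Theorem 3.3 of [1], including the inner iterates and the eliminated coordinate. No Lipschitz condition is needed, and the Jacobian may be updated on any schedule common to both systems.

For the upper sequence, the last two inequalities in (3.3) correspond to formulas (3.3) and (3.4) of [1], and Lemma 3.2 takes the place of its formula (3.2). The argument in [1] also depends on the isotonicity of $g$, on the M-matrix property and isotonicity of $\bar F'$, and on the monotone theory for the reduced iteration. None of these is used above. They are avoided because Lemma 3.1 carries the sign of the residual through the correction at every step.

## 4. A WORKED EXAMPLE.

The three inequalities in (3.3) can be seen separately in two dimensions. Take

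$$f_1:=z_1^2-z_2,\qquad f_2:=2z_2-z_1-1,\qquad x^0:=(\tfrac13,\tfrac14),\qquad y^0:=(3,4).$$

Then $Fx^0=(-\tfrac5{36},-\tfrac56)$ and $Fy^0=(5,4)$. The Jacobian is isotone, and on $Q$ it has the nonnegative inverse

$$F'(z)^{-1}=\frac1{4z_1-1}\begin{pmatrix}2&1\\1&2z_1\end{pmatrix}.$$

The hypotheses hold with $y^*=(1,1)$ and $g(u)=\sqrt u$, so that $\bar Fu=2u-\sqrt u-1$. In the first step $w=(3,4)$ and $v=(2,4)$. Table 4.1 lists the terms of (3.3) for $m=0$, from right to left.

TABLE 4.1

| Point | Lower sequence | Upper sequence |
|---|---|---|
| $z^1=N_wz^0$ | $(43/99,\ 71/99)$ | $(19/11,\ 15/11)$ |
| $N_w\tilde z^0$ | $(13/22,\ 35/44)$ | $(17/11,\ 14/11)$ |
| $N_v\tilde z^0$ | $(9/14,\ 23/28)$ | $(9/7,\ 8/7)$ |
| $\tilde z^1=PN_v\tilde z^0$ | $(\sqrt{23/28},\ 23/28)$ | $(\sqrt{8/7},\ 8/7)$ |

Each row gives a narrower enclosure of $y^*$ than the one above it. The successive gains come from the better starting point, the smaller Jacobian and the corrected first coordinate. A direct calculation with $\bar F'(4)=7/4$ gives $\xi^1=23/28$ and $\eta^1=8/7$, in agreement with Lemma 3.2.
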